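\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\rO}{\mathrm O}
\newcommand{\rI}{\mathrm I}
\newcommand{\tc}{\tau^{\mathrm c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inwords}{\noindent\emph{Interpretation.}\ }

\begin{document}

\title{Linear Tests Are Asymptotically Minimax Against Timing Attacks on Finite-Order Gaussian Systems, Uniformly in the Audit Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
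A spoofer of GNSS time chooses when to start, how to drag the clocks and when to strike, and it may exploit what it learns about the noise. The defender must meet all such attacks with one detector, whose alarm has to precede the damage. Provan and Zhu bounded the evidence left by each fixed attack and left this detector open. We study it for linear Gaussian systems in which the attack acts through a state of dimension $n$, is confined to a bounded set by symmetric convex constraints on each frame, such as a rate limit, and does damage when one of finitely many linear functions of the state reaches a given level. Suppose that some sequential detector, however nonlinear or randomized, has false-alarm and miss probabilities at most $\epsilon$ at level $c$. Our central result is that a bank of linear statistics with fixed thresholds, obtained from a convex program, does the same at level $(1+\delta)c$ whenever $\delta\le\frac12$ and $\log(1/\epsilon)\ge Cn\delta^{-2}\log(1/\delta)$. The constant $C$ is absolute, so the audit period does not enter. This holds against open-loop attackers and against attackers who know the entire noise. Under the same condition, that knowledge raises the attainable level by a factor of at most $2(1+\delta)$, and the constant $2$ is sharp. If the attack obeys only linear equations and the damage has unbiased estimates, we prove a nonasymptotic result against the attacker who knows the noise: fixed thresholds on least-squares estimates match any detector at the same level, with error probabilities at most doubled. For a 50\,Hz island, direct bounds bracket the longest audit period that any detector can support.
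\end{abstract}

\section{Introduction}

In synchronous islanding, two phasor measurement units (PMUs) keep a generator in phase with the grid across an open breaker. A spoofer that separates their GNSS clocks by about half a millisecond makes reconnection unsafe. Provan and Zhu~\cite{provan2026} asked how long the clocks may go unaudited. They computed the least Kullback--Leibler evidence of a successful rate-limited attack, which determines the power of a test that has been told the attack in advance.

An operator is not told the attack. It runs one detector, which faces every onset, shape, sign and closing time, and possibly a spoofer that watches the data. Provan and Zhu name this as the main practical limitation of their analysis, and they leave open both the composite detector and adaptive attacks. Evidence cannot settle the matter, because it ignores how many distinct opportunities the attacker has. A union bound over the frames errs in the other direction, because it counts every frame as a new opportunity. Either error can be unbounded as the window grows. The question is therefore: \emph{which detector best guarantees an alarm before the damage, over a window of any length, and how much does the attacker gain by knowing the noise?}

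\emph{Approach.} We replace the evidence by the two error probabilities themselves, and let the defender choose any sequential detector. We consider the two extreme attackers: the \emph{open-loop} attacker of~\cite{provan2026}, and an \emph{informed} attacker who sees all the noise, past and future. Every feedback attacker lies between them. We measure a detector by the smallest damage level at which both error probabilities are at most $\epsilon$. The model is a linear Gaussian system in which the attack acts through a state of dimension $n$; the island has $n\le8$.

\emph{Key insight.} If no bank of linear tests works, convex duality produces a random attack that no \emph{linear} statistic exposes. A nonlinear detector might still expose it, for example through its energy. However, the future of an attack depends on its past only through $n$ numbers. We can therefore cut the attack at a sequence of frames and reroute each piece along the cheapest admissible path. The rerouted attack spends energy only as fast as the uncertainty about its deadline can conceal it, and then every detector fails.

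\emph{Contributions.}
\begin{enumerate}
\item \emph{Linear banks are asymptotically minimax} (Theorem~\ref{thm:main}). In bounded models of order $n$ with symmetric convex constraints on each frame, a certified linear bank comes within a factor $1+\delta$ of the best level of any detector, once $\log(1/\epsilon)\ge Cn\delta^{-2}\log(1/\delta)$. This holds for each of the two attackers, uniformly in the horizon, the dynamics, the constraints and the number of monitored quantities.
\item \emph{The value of knowing the noise} (Corollary~\ref{cor:price}). Under the same conditions, it is at most a factor $2(1+\delta)$ in damage. For every $\epsilon\le\frac18$, it is bounded by a function of $n/\log(1/\epsilon)$ alone. The constant $2$ and the scale $\log(1/\epsilon)\gtrsim n$ are sharp (Proposition~\ref{prop:sharp}).
\item \emph{A nonasymptotic result} (Theorem~\ref{thm:slack}). Suppose that the damage has unbiased estimates and the attacker is informed. Then fixed thresholds on the least-squares estimates at most double the error probabilities of any detector, up to an explicit term that vanishes when there are no inequality constraints. The order is unrestricted.
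\item \emph{Audit periods for one detector.} For five designs of~\cite{provan2026} and $\epsilon=10^{-3}$, we bracket the longest period that any detector can support.
\end{enumerate}

\emph{Related work.} A Gaussian test against one convex alternative is solved by its closest point. Goldenshluger, Juditsky and Nemirovski~\cite{gjn2015} combine such tests for unions of $m$ convex sets, and Cao et al.~\cite{cao2018} do so sequentially for linear systems. These are the closest general results that we know. They rest on union bounds, whose loss grows as $\sqrt{\log m}$ at fixed $\epsilon$, and here $m$ grows with the horizon. We remove this dependence for systems of finite order. Classical change detection~\cite{lai1998} optimizes delay for a fixed model, and the finite moving average test is optimized within a restricted class of tests~\cite{guepie2017}. In navigation, solution separation is known to have optimality properties at a single epoch~\cite{blanch2017,joerger2016,navi2026}; Theorem~\ref{thm:slack} compares it with all sequential detectors over a whole window. A recent timing protection level~\cite{baweja2026} leaves the miss probability against an optimizing spoofer uncharacterized. Stealth measured by divergence is studied in~\cite{bai2017}, the attack that flips the innovations in~\cite{guo2017}, and attackers who see a Gaussian sample in~\cite{smirnov2024}.

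Several tools are borrowed. The separation in Lemma~\ref{lem:dual} is that of the generalized Neyman--Pearson lemma. Comparing energy with entropy on nested partitions comes from majorizing measures~\cite{talagrand2014}, and the truncated second moment from minimax testing~\cite{ingster2003}. The proof of Theorem~\ref{thm:slack} adapts the argument for L\'evy's maximal inequality. The step that makes the bounds independent of the horizon is the rerouting of Lemma~\ref{lem:reroute}.

\subsection{Notation and conventions}

We write $|\cdot|$ and $\ip\cdot\cdot$ for the Euclidean norm and inner product, $(x)_+=\max\{x,0\}$, $\Phi$ for the standard normal distribution function and $z_p=\Phi^{-1}(p)$. A set $K$ is \emph{symmetric} if $K=-K$. An empty infimum is $+\infty$, and an empty supremum of probabilities is $0$. Three standard facts are used.
\begin{enumerate}
\item[(F1)] \emph{Neyman--Pearson.} If $\xi$ is standard Gaussian and $0\le\psi\le1$, then $\Ex\psi(\xi+e)\ge\Phi\big(\Phi^{-1}(\Ex\psi(\xi))-|e|\big)$ for every vector $e$.
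\item[(F2)] \emph{Nets.} On a normed space of dimension $D$, and for $\delta\in(0,1)$, there are at most $(3/\delta)^D$ linear functionals $f$ of norm at most $1$ with $\max_ff(x)\ge(1-\delta)\|x\|$ for all $x$.
\item[(F3)] \emph{Measurability.} A partial supremum of a Borel function over a Borel set is universally measurable and has universally measurable near-maximizers~\cite[Ch.~7]{bertsekas1978}. This covers all suprema below.
\end{enumerate}

\section{The Detection Game}\label{sec:game}

A window has frames $1,\dots,N$. Records lie in $\X=\R^{p_1}\times\dots\times\R^{p_N}$, and $\Pi_t$ is the projection of $\X$ that keeps frames $1,\dots,t$, with $\Pi_0=0$.

\begin{definition}[Model of order $n$]\label{def:model}
Let $n\ge1$. A \emph{model of order $n$} has the following elements.
\begin{enumerate}
\item \emph{Attacks.} For each frame $k$ there is a nonempty closed symmetric convex set $\mathcal C_k\subseteq\R^n\times\R^{p_k}\times\R^n$. An \emph{attack} $(s,y)$ consists of states $s_1,\dots,s_N\in\R^n$ and a \emph{signature} $y\in\X$ such that, with $s_0=0$,
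\[
(s_{k-1},y_k,s_k)\in\mathcal C_k,\qquad k=1,\dots,N.
\]
The set of attacks is $\A$. The model is \emph{bounded} if $\A$ is.
\item \emph{Record.} The defender sees $X=\xi+y$, where $\xi$ is standard Gaussian on $\X$. Without attack, $y=0$.
\item \emph{Checks.} There are $m$ checks $(t_j,\ell_j)$, with frames $1\le t_1\le\dots\le t_m\le N$ and $\ell_j\in\R^n$. For $c>0$, $\mathcal D_c$ is the set of pairs $(t_j,y)$ with $(s,y)\in\A$ and $|\ell_j^\top s_{t_j}|\ge c$ for some $s$. Such an attack does \emph{damage at level $c$}.
\end{enumerate}
\end{definition}

The set $\A$ is closed, symmetric and convex. It also has the \emph{splicing property}: if two attacks have the same state at a frame, then following the first up to that frame and the second afterwards is again an attack.

\begin{definition}[Detection game]\label{def:game}
A \emph{detector} is a sequence of Borel functions $1\ge a_1\ge\dots\ge a_N\ge0$ on $\X$ with $a_t(x)=a_t(\Pi_tx)$. Here $a_t(x)$ is the probability, over the detector's private randomness, that record $x$ has raised no alarm by frame $t$. Its false-alarm probability is $\alpha=1-\Ex a_N(\xi)$. Its miss probabilities at level $c$, against the \emph{open-loop} and the \emph{informed} attacker, are
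\[
\beta^\rO=\sup_{(t,y)\in\mathcal D_c}\Ex a_t(\xi+y),\quad
\beta^\rI=\Ex\sup_{(t,y)\in\mathcal D_c}a_t(\xi+y).
\]
For $\epsilon\in(0,\frac12)$ and $\bullet\in\{\rO,\rI\}$, the \emph{minimax level} $c^\bullet_\epsilon$ is the infimum of the $c>0$ for which some detector has $\alpha\le\epsilon$ and $\beta^\bullet\le\epsilon$.
\end{definition}

\subsection{Remarks on the game}

\emph{Information.} The informed attacker chooses both the attack and the frame of damage after seeing $\xi$. An attacker with feedback, with or without delay, has a miss probability between $\beta^\rO$ and $\beta^\rI$. Its minimax level therefore lies in $[c^\rO_\epsilon,c^\rI_\epsilon]$.

\emph{Scope.} The sets $\mathcal C_k$ can encode time-varying linear dynamics together with symmetric limits on amplitudes and rates. Several checks may share a frame, as with several breakers.

\emph{Roadmap.} Section~\ref{sec:model} puts the island in this form. Section~\ref{sec:banks} states the main theorem, Section~\ref{sec:attack} proves it, and Section~\ref{sec:price} compares the two attackers. Section~\ref{sec:slack} gives the nonasymptotic result and Section~\ref{sec:case} the case study.

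\section{The Island as a Model of Order Eight}\label{sec:model}

In~\cite{provan2026}, each side $i\in\{r,g\}$ of the breaker has a phase, a frequency and possibly an oscillator offset. These at most six variables form a linear Gaussian system driven by known commands. The clock biases $\tau_{i,k}$ start at zero and obey $|\tau_{i,k}-\tau_{i,k-1}|\le\Delta$. The $k$th report of the window, numbered $k-1$ in~\cite{provan2026}, is shifted by a linear function of the biases $\tau_{i,k-1}$ and $\tau_{i,k}$.

Run the Kalman filter of the attack-free system, and let $X_k$ be its normalized innovation for the $k$th report. The commands cancel in the recursion for the prediction error. By linearity, $X=\xi+y$ on every sample path, where $\xi$ is the standard Gaussian innovation sequence without attack and $y$ is the filter's response to the shifts. This holds however the biases were chosen.

Let $s_k\in\R^8$ collect $\tau_{r,k}$, $\tau_{g,k}$ and the shift of the filter's prediction after the $k$th report. Then $\mathcal C_k$ is given by the linear filter equations and the two rate limits, and $\A$ is bounded. There is one check per frame, $\ell_k^\top s_k=\tau_{r,k}-\tau_{g,k}$.

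The reports can be rebuilt causally from $X$, the record before the window and any random seed of the controller. The last two are independent of $\xi$. Definition~\ref{def:game} therefore covers every detector of the reports, under every causal controller whose applied commands are known to the defender.

\section{The Defender's Banks}\label{sec:banks}

A \emph{bank} assigns to each check a vector $g_j\in\Pi_{t_j}\X$ and a threshold $b_j$. It alarms at frame $t_j$ if $|\ip{g_j}X|>b_j$. Its noises and \emph{margins} are $E_j=\ip{g_j}\xi$ and
\[
\mu_j(c)=\inf\{\ip{g_j}y:\ (s,y)\in\A,\ \ell_j^\top s_{t_j}\ge c\}.
\]

\begin{proposition}[Certificates]\label{prop:cert}
A bank with finite thresholds has $\alpha=\Pb(\exists j:|E_j|>b_j)$ and, at level $c$,
\begin{align}
\beta^\rO&\le\max_j\Pb\big(E_j\ge\mu_j(c)-b_j\big),\label{eq:certO}\\
\beta^\rI&\le\Pb\big(\exists j:\ |E_j|\ge\mu_j(c)-b_j\big).\label{eq:certI}
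\end{align}
\end{proposition}

\begin{proof}
Suppose that $\sigma\ell_j^\top s_{t_j}\ge c$ with $\sigma=\pm1$ and that check $j$ is silent. By symmetry of $\A$, $\sigma\ip{g_j}y\ge\mu_j(c)$, so $-\sigma E_j\ge\mu_j(c)-b_j$. This holds on every sample path and gives both bounds.
\end{proof}

Call a bank \emph{certified} at level $c$ against attacker $\bullet$ if $\alpha$ and the corresponding right-hand side above are at most $\epsilon$. Let $\hat c^\bullet_\epsilon$ be the infimum of the levels at which some bank is certified. Then $c^\bullet_\epsilon\le\hat c^\bullet_\epsilon$.

\begin{theorem}[Linear banks are asymptotically minimax]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\delta\in(0,\frac12]$ and
\begin{equation}\label{eq:cond}
\log(1/\epsilon)\ge C\,n\,\delta^{-2}\log(1/\delta).
\end{equation}
Consider a bounded model of order $n$, with any $N$ and any $m$, and let $\bullet\in\{\rO,\rI\}$. If some detector has $\alpha\le\epsilon$ and $\beta^\bullet\le\epsilon$ at level $c$, then some bank is certified against attacker $\bullet$ at level $(1+\delta)c$. In particular,
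\[
c^\bullet_\epsilon\le\hat c^\bullet_\epsilon\le(1+\delta)\,c^\bullet_\epsilon .
\]
\end{theorem}

\inwords For a fixed model and $\epsilon\to0$, a union bound would give the same limit. The content of the theorem is that~\eqref{eq:cond} involves neither $N$ nor $m$. The window may be so long that the number of opportunities, rather than $\epsilon$, sets the level. Even then, energy tests, cumulative sums, mixtures of likelihood ratios and secret randomization cannot improve on one linear statistic per check by more than the factor $1+\delta$. The bank is a solution of the convex system~\eqref{eq:program} below.

\section{The Attacker's Construction}\label{sec:attack}

Throughout this section the model is bounded, so $\A$ is compact. We show that if no bank is certified, there is an attack that defeats every detector.

\subsection{Either a bank or a random attack}

\begin{lemma}[Duality]\label{lem:dual}
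Let $L>0$, $z\ge0$ and $\epsilon\in(0,\frac12)$. At least one of the following holds.
\begin{enumerate}
\item[(a)] Some bank has $\mu_j(L)\ge b_j+z|g_j|$ for all $j$, and $\Pb(\exists j:|E_j|\ge b_j)\le\epsilon$.
\item[(b)] For $\omega$ uniform on $[0,1)$, there are right-continuous step functions of $\omega$, namely a nondecreasing index $j$, an attack $(s,y)$ and vectors $e,U\in\X$, such that with $t=t_j$,
\[
\ell_j^\top s_t\ge L,\qquad |e|\le z,\qquad \Pi_tU=\Pi_ty+e,
\]
and every event $\Omega$ of positive probability satisfies
\begin{equation}\label{eq:entropy}
\Pb(\Omega)\le(2/\epsilon)\exp\big(-\tfrac12|\Ex[U\mid\Omega]|^2\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K_j$ be the set of vectors $\Pi_{t_j}y+e$ with $(s,y)\in\A$, $\ell_j^\top s_{t_j}\ge L$, $e\in\Pi_{t_j}\X$ and $|e|\le z$. It is compact and convex. If $K_j$ is empty, set $g_j=0$ and $b_j=1$ and discard the check. If no check remains, (a) holds.

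Put $p=\epsilon/2$. Consider measurable weights $w_j(\xi)\ge0$ with $\sum_jw_j\le1$ and $\Ex\sum_jw_j=p$. Their moment vectors $(\Ex w_j,\Pi_{t_j}\Ex[\xi w_j])_j$ form a convex set $\mathcal M$, which is compact by weak-$*$ compactness. Let $\mathcal K$ be the product over $j$ of the closed convex cones $\{(q,qv):q\ge0,\ v\in K_j\}$.

Suppose that $\mathcal M\cap\mathcal K=\emptyset$. Strict separation gives $g_j\in\Pi_{t_j}\X$ and $b_j\in\R$ such that $\ip{g_j}v\ge b_j$ on $K_j$, while
\begin{equation}\label{eq:sep}
\textstyle\sum_j\Ex\big[w_j(E_j-b_j)\big]<0\quad\text{for all weights }w.
\end{equation}
The first property says that $\mu_j(L)\ge b_j+z|g_j|$. Let $q$ be the probability that $\max_j(E_j-b_j)\ge0$. If $q\ge p$, putting weight $p/q$ on the first maximizer, on this event only, contradicts~\eqref{eq:sep}. So $q<p$, and (a) follows by symmetry of $\xi$.

Otherwise, take weights whose moment vector lies in $\mathcal K$. Split $[0,1)$ into consecutive intervals of lengths $\Ex w_j/p$. On the $j$th one, let $U=\Ex[\xi w_j]/\Ex w_j$. Then $\Pi_{t_j}U\in K_j$, which provides $(s,y)$ and $e$. By Jensen's inequality, for every $v\in\X$,
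\[
\Ex\exp\ip vU\le p^{-1}\Ex\textstyle\sum_jw_j\exp\ip v\xi\le p^{-1}\exp(|v|^2/2).
\]
For $v=\Ex[U\mid\Omega]$, the left side is at least $\Pb(\Omega)\exp(|v|^2)$, again by Jensen's inequality. This proves~\eqref{eq:entropy}.
\end{proof}

The maximum in~\eqref{eq:sep} over the weights is $p$ times the mean of the upper $p$-tail of $\max_j(E_j-b_j)$, its conditional value at risk~\cite{rockafellar2000}. The bank is thus found by solving
\begin{equation}\label{eq:program}
\begin{gathered}
\mathrm{CVaR}_{\epsilon/2}\big(\textstyle\max_j(\ip{g_j}\xi-b_j)\big)<0,\\
\mu_j(L)\ge b_j+z|g_j|\quad\text{for all }j,
\end{gathered}
\end{equation}
which is convex in $(g,b)$. Every solution satisfies (a).

\subsection{The scales}

Fix $\delta\in(0,\frac1{16}]$ and assume that $h=\log(1/\epsilon)$ is at least $C_0n\delta^{-2}\log(1/\delta)$. For $l\ge0$, let
\[
h_l=h(1+\delta)^{l+1},\qquad D_l=\big[(3/\delta)^n\cdot2(l+2)/\delta\big]^{l+1},
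\]
and let $M_l$ be the largest power of two not above $\exp(h_l-h)$. If the absolute constant $C_0$ is large enough, then
\begin{equation}\label{eq:scales}
\begin{gathered}
\max\{D_l,h_l^6\}\le\exp(\delta h_l/2),\qquad l\le h_l,\\
\textstyle\sum_{l\ge0}\exp(-\delta^2h_l/4)\le10^{-5}.
\end{gathered}
\end{equation}
To verify this, put $\kappa=\delta^2h\ge C_0n\log(1/\delta)$ and $u=\delta(l+1)$. Then $\delta h_l\ge(\kappa/\delta)\exp(u/2)$, while $\log D_l\le4n\log(1/\delta)\,u(1+u)/\delta$. This gives the bound on $D_l$. Next, $\delta h_l\ge\sqrt{\kappa h_l}\ge12\log h_l$. Finally, $h_l\ge h(1+u)\ge l$, and so the sum is at most $4\exp(-\kappa/4)/(\kappa\delta)\le4/\kappa$.

Assume now that Lemma~\ref{lem:dual}(b) holds. The deadline $t(\omega)$ is nondecreasing. Divide $[0,1)$ into $M_l$ equal \emph{intervals of level $l$}; these partitions are nested. Define the \emph{cuts}
\[
k_{-1}=0,\qquad k_l(\omega)=t\big(\lfloor M_l\omega\rfloor/M_l\big)\quad(l\ge0).
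\]
They are nondecreasing in $l$. Outside the finitely many jump points of $t$, which we discard, $k_l=t$ for all large $l$. \emph{Segment $l$} is the set of frames in $(k_{l-1},k_l]$. For $v\in\X$, let $v^{(l)}$ be its restriction to segment $l$, and let $v^{(\le l)}=\Pi_{k_l}v$.

The \emph{span} of an interval $[a,b)$ is the set of frames in $(t(a),t(b-)]$. Monotonicity of $t$ gives the following property.
\begin{enumerate}
\item[(P)] Distinct intervals of one level have disjoint spans. For $l\ge1$, segment $l$ lies in the span of the interval of level $l-1$ that contains $\omega$.
\end{enumerate}

\subsection{Rerouting through the state}

\begin{lemma}[Rerouting]\label{lem:reroute}
There is an event $\mathcal G$ with $\Pb(\mathcal G)\ge\frac12$ on which we can choose measurably an attack $(\tilde s,\tilde y)$ and a vector $\tilde e\in\Pi_t\X$ such that $\ell_j^\top\tilde s_t\ge(1-4\delta)L$, $|\tilde e|\le z$, and $W=\Pi_t\tilde y+\tilde e$ satisfies
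\begin{equation}\label{eq:energy}
\tfrac12|W^{(\le l)}|^2\le(1-3\delta)\,h_l\qquad\text{for all }l\ge0.
\end{equation}
\end{lemma}

\inwords The left side of~\eqref{eq:energy} is the evidence of $W$ up to cut $l$. Since $h_l\approx\log(M_l/\epsilon)$, the right side is slightly less than the evidence needed to single out one of $M_l$ possibilities at false-alarm probability $\epsilon$.

\begin{proof}
For $0\le a\le b\le N$, let $\phi_{a,b}(S,S')$ be the minimum of $|(\Pi_b-\Pi_a)y|$ over attacks with $s_a=S$ and $s_b=S'$, or $+\infty$ if there is none. This function is convex, even and lower semicontinuous, has a bounded domain, and vanishes at the origin.

Round $|e^{(i)}|$ up to a multiple $\nu_i$ of $\delta z/(i+2)$, with $\nu_i=0$ if $z=0$. Then $\nu_i$ takes at most $2(i+2)/\delta$ values, and by the triangle inequality
\begin{equation}\label{eq:budget}
\big(\textstyle\sum_i\nu_i^2\big)^{1/2}\le(1+\delta)z .
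\end{equation}

Fix $l$. A \emph{class} is an event that fixes the interval of level $l$ and the values $\nu_0,\dots,\nu_l$. On a class the cuts $k_0,\dots,k_l$ are constant. Let $K$ be the set of tuples $(S_0,\dots,S_l)\in\R^{n(l+1)}$ such that, with $S_{-1}=0$,
\begin{equation}\label{eq:K}
\sum_{i=0}^l\big(\phi_{k_{i-1},k_i}(S_{i-1},S_i)-\nu_i\big)_+^2\le2(1+\delta)h_l .
\end{equation}
The set $K$ is compact, convex and symmetric, so it is the unit ball of a norm on its linear hull. The tuple $\mathbf S=(s_{k_0},\dots,s_{k_l})$ lies in that hull, because a small positive multiple of it lies in $K$. Choose functionals by (F2). If $(1-\delta)\mathbf S\notin K$, one of them has $f(\mathbf S)>1$.

Let $\Omega$ be the part of the class on which $f(\mathbf S)>1$, for a fixed $f$, and suppose that $\Pb(\Omega)>0$. Denote averages over $\Omega$ by bars. By convexity, $(\bar s,\bar y)$ is an attack. Since $f(\bar{\mathbf S})>1$, its tuple violates~\eqref{eq:K}. On the other hand, $t\ge k_l$ throughout the class, so $y^{(i)}=U^{(i)}-e^{(i)}$ for $i\le l$. Hence
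\[
\phi_{k_{i-1},k_i}(\bar s_{k_{i-1}},\bar s_{k_i})\le|\bar y^{(i)}|\le|\bar U^{(i)}|+\nu_i .
\]
It follows that $|\bar U|^2>2(1+\delta)h_l$, and~\eqref{eq:entropy} gives $\Pb(\Omega)\le2\exp(h-(1+\delta)h_l)$.

There are at most $M_lD_l$ pairs of a class and a functional at level $l$. Let $\mathcal G$ be the event that $(1-\delta)\mathbf S\in K$ at every level. By~\eqref{eq:scales},
\[
1-\Pb(\mathcal G)\le\textstyle\sum_l2D_l\exp(-\delta h_l)\le\frac12 .
\]

For $\omega\in\mathcal G$, join the successive states $(1-\delta)s_{k_i}$ by attacks that attain $\phi_{k_{i-1},k_i}$. Only finitely many segments are nonempty, so splicing gives one attack $(s^*,y^*)$ with $s^*_t=(1-\delta)s_t$. On segment $i$, let $e^*$ point opposite to $y^*$, with norm $\min\{\nu_i,|y^{*(i)}|\}$, and let $e^*=0$ after frame $t$. By~\eqref{eq:K} and~\eqref{eq:budget},
\[
\tfrac12|(y^*+e^*)^{(\le l)}|^2\le(1+\delta)h_l\ \ \text{for all }l,\quad |e^*|\le(1+\delta)z .
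\]
Let $(\tilde s,\tilde y,\tilde e)=(1-3\delta)(s^*,y^*,e^*)$. The claims follow from $(1-3\delta)(1+\delta)\le1$ and $(1-3\delta)(1-\delta)\ge1-4\delta$. All choices depend only on $j$ and on the sequence of cuts, which take countably many values, so they are measurable.
\end{proof}

\subsection{The rerouted attack is hidden from every test}

\begin{lemma}[Hiding]\label{lem:hide}
Draw $\omega$ uniformly from $\mathcal G$, independently of $\xi$. Every measurable $\psi:\X\to[0,1]$ with $\Ex\psi(\xi)\le\epsilon$ satisfies $\Ex\psi(\xi+W)\le\frac15$ and $\Ex\psi(\xi-W)\le\frac15$.
\end{lemma}

\begin{proof}
The second claim is the first applied to $\psi(-\,\cdot)$. Write $\Lambda_v(x)=\exp(\ip vx-|v|^2/2)$ for the likelihood ratio of a shift $v$.

\emph{Truncation.} Let $\mathcal T_\omega$ be the set of $x$ with $\log\Lambda_{W^{(\le l)}}(x)\le(1-2\delta)h_l$ for all $l\ge0$. By~\eqref{eq:energy}, $\xi+W\notin\mathcal T_\omega$ requires $\ip{W^{(\le l)}}\xi>\delta h_l$ for some $l$. Given $\omega$, this variable is centered Gaussian with variance at most $2h_l$. By~\eqref{eq:scales}, $\Pb(\xi+W\notin\mathcal T_\omega)\le10^{-5}$. With $F(x)=\Ex_\omega[\Lambda_W(x)\mathbf 1_{\mathcal T_\omega}(x)]$, the Cauchy--Schwarz inequality gives
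\begin{equation}\label{eq:cs}
\Ex\psi(\xi+W)\le10^{-5}+\big(\epsilon\,\Ex F(\xi)^2\big)^{1/2}.
\end{equation}

\emph{Overlaps.} Let $\omega'$ be an independent copy of $\omega$, with vector $W'$ cut along its own segments. For $i\ge1$, put
\[
Z_i=\sum_{\max\{a,b\}=i}\big|\ip{W^{(a)}}{W'^{(b)}}\big| .
\]
The terms with $a=i$ sum to at most $|W^{(i)}|\,|V|$, where $V$ is the restriction of $W'^{(\le i)}$ to the span of the interval of level $i-1$ that contains $\omega$. Each such interval has probability at most $2/M_{i-1}$. By (P) and~\eqref{eq:energy}, $\Ex|V|^2\le4h_i/M_{i-1}$ and $|W^{(i)}|^2\le2h_i$. The terms with $b=i$ are bounded in the same way, so $\Ex Z_i^2\le32h_i^2/M_{i-1}$.

Let $l^*$ be the largest $i\ge1$ with $Z_i>i^{-2}$, or $0$ if there is none. It is finite because $Z_i=0$ for large $i$. We have $M_{l-1}\ge\frac12\exp((1-\delta)h_l-h)$ and $l\le h_l$, so Markov's inequality gives
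\begin{equation}\label{eq:last}
\Pb(l^*=l)\le64\,h_l^6\exp\big(h-(1-\delta)h_l\big).
\end{equation}
This also holds for $l=0$, where the right side exceeds $1$.

\emph{Second moment.} Fix $\omega,\omega'$, put $l=l^*$, and let $R=W-W^{(\le l)}$. Then $\ip R{W'}\le\sum_{i>l}Z_i\le2$. Since $R$ is orthogonal to $W^{(\le l)}$, we have $\Lambda_W\le\exp((1-2\delta)h_l)\Lambda_R$ on $\mathcal T_\omega$. Also $\Ex_\xi[\Lambda_R\Lambda_{W'}]=\exp\ip R{W'}$. Thus
\[
\Ex_\xi\big[\Lambda_W\Lambda_{W'}\mathbf 1_{\mathcal T_\omega}\big]\le\exp\big(2+(1-2\delta)h_l\big).
\]
Averaging with~\eqref{eq:last} and using~\eqref{eq:scales},
\[
\epsilon\,\Ex F(\xi)^2\le64\exp(2)\textstyle\sum_lh_l^6\exp(-\delta h_l)\le10^{-2}.
\]
Now~\eqref{eq:cs} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $\delta$ and $\epsilon$ as in this section, we find a bank certified at level $c/(1-4\delta)$. Applying this with $\delta/8$ in place of $\delta$ proves the theorem, because $1/(1-\delta/2)\le1+\delta$ and margins are nondecreasing in the level. Let $(a_t)$ be the given detector, and let $\psi_0=1-a_N$.

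\emph{Open-loop attacker.} Apply Lemma~\ref{lem:dual} with $L=c/(1-4\delta)$ and $z=z_{1-\epsilon}$. In case (a), the bank has $\alpha\le\epsilon$ and every $b_j>0$. If $g_j\neq0$, its term in~\eqref{eq:certO} is at most $\Phi(-z)=\epsilon$. If $g_j=0$, then $\mu_j(L)\ge b_j>0$ forces $\mu_j(L)=+\infty$. So the bank is certified at level $L$.

In case (b), Lemma~\ref{lem:hide} applied to $\psi_0$ gives an $\omega$ with $\Ex_\xi a_N(\xi+W)\ge\frac45$. For this $\omega$, $\Ex a_t(\xi+\tilde y+\tilde e)\ge\frac45$ and $(t,\tilde y)\in\mathcal D_c$. By (F1),
\[
\beta^\rO\ge\Ex a_t(\xi+\tilde y)\ge\Phi(z_{4/5}-z_{1-\epsilon})>\epsilon,
\]
a contradiction.

\emph{Informed attacker.} Apply Lemma~\ref{lem:dual} to the model with attack set $\frac12\A$, with $z=0$ and $2L=c/(1-4\delta)$. In case (a), the margins in the original model satisfy $\mu_j(2L)\ge2b_j$. By~\eqref{eq:certI}, the bank is certified at level $2L$.

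In case (b), $W=\Pi_t\tilde y$ and $(t,2\tilde y)\in\mathcal D_c$. Let $\psi_1(x)=\sup_{(t',y')\in\mathcal D_c}a_{t'}(x+y')$, so that $\Ex\psi_1(\xi)=\beta^\rI\le\epsilon$. On every sample path,
\[
\psi_1(\xi-W)\ge a_t(\xi-W+2\tilde y)=a_t(\xi+W).
\]
Hence $\psi_1(\xi-W)+\psi_0(\xi+W)\ge1$. By Lemma~\ref{lem:hide}, the expectation of this sum is at most $\frac25$, a contradiction.
\end{proof}

\section{What Knowing the Noise Buys}\label{sec:price}

\begin{corollary}[A factor of two]\label{cor:price}
Consider a bounded model of order $n$.
\begin{enumerate}
\item[(a)] If $\delta\in(0,\frac12]$ and~\eqref{eq:cond} holds, then
\[
c^\rO_\epsilon\le c^\rI_\epsilon\le\hat c^\rI_\epsilon\le2(1+\delta)\,c^\rO_\epsilon .
\]
\item[(b)] There is an absolute constant $C'$ such that, for every $\epsilon\le\frac18$,
\[
\hat c^\rI_\epsilon\le C'\sqrt{1+n/\log(1/\epsilon)}\;c^\rO_\epsilon .
\]
\end{enumerate}
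\end{corollary}

\inwords The defender need not know what the spoofer can observe. Under~\eqref{eq:cond}, the bank designed for the informed attacker is valid against every feedback attacker, and it is within about a factor of two of the best detector for any of them.

\begin{proof}
(a) Let a bank be certified against the open-loop attacker at level $c$. Since $\epsilon<\frac12$, \eqref{eq:certO} gives $\mu_j(c)>b_j$. Half of an attack is an attack, so $\mu_j(2c)\ge2\mu_j(c)>2b_j$. At level $2c$, the right side of~\eqref{eq:certI} is therefore at most $\alpha$. Thus
\begin{equation}\label{eq:two}
\hat c^\rI_\epsilon\le2\hat c^\rO_\epsilon\qquad\text{for every }\epsilon<\tfrac12,
\end{equation}
and Theorem~\ref{thm:main} gives (a).

(b) Let $G_1,\dots,G_q$ be private independent standard Gaussian records, with mean $\bar G$. For fixed $y$, the records $X/\sqrt q+G_i-\bar G$ are independent, with mean $y/\sqrt q$ and identity covariance. Run a detector with errors at most $\epsilon$ on each, and alarm once at least half of them have alarmed. An attack at level $\sqrt q\,c$ appears to each copy as an attack at level $c$. Both errors of the combined detector are at most $2^q\epsilon^{q/2}\le\epsilon^{q/6}=:\epsilon'$, so $c^\rO_{\epsilon'}\le\sqrt q\,c^\rO_\epsilon$. Some integer $q\ge6$ of order $1+n/\log(1/\epsilon)$ makes $\epsilon'$ satisfy~\eqref{eq:cond} with $\delta=\frac12$. Then $\hat c^\rI_\epsilon\le\hat c^\rI_{\epsilon'}\le3\sqrt q\,c^\rO_\epsilon$ by (a).
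\end{proof}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\epsilon\le\frac18$.
\begin{enumerate}
\item[(a)] There are bounded models of order $1$ in which, as $N\to\infty$,
\[
c^\rO_\epsilon\le(1+o(1))\sqrt{2\log N},\quad c^\rI_\epsilon\ge(2-o(1))\sqrt{2\log N}.
\]
\item[(b)] For every $n\ge\log(1/\epsilon)$, some bounded model of order $n$ has $\hat c^\rO_\epsilon\ge c_0\,(n/\log(1/\epsilon))^{1/4}c^\rO_\epsilon$, where $c_0>0$ is absolute.
\end{enumerate}
\end{proposition}

\begin{proof}
Both parts use the sign flip $y=-2\xi$ of~\cite{guo2017}. The record $-\xi$ has the attack-free law. Hence $\alpha+\beta^\rI$ is at least the probability that $-2\xi$ is admissible and does damage.

(a) Let $s_k=y_k\in[-N,N]$, and check $s_k$ in every frame. Thresholding each $|X_k|$ at $z_{1-\epsilon/(2N)}$ gives $c^\rO_\epsilon\le z_{1-\epsilon/(2N)}+z_{1-\epsilon}$. The sign flip does damage $2\max_k|\xi_k|$, and $\max_k|\xi_k|/\sqrt{2\log N}\to1$ in probability.

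(b) Let $N=1$, let $s_1=y_1$ range over a very large ball in $\R^n$, and let the $\ell_j$ form a $\frac12$-net of the unit sphere. The damage then lies between $|y|/2$ and $|y|$. For $n\ge\log(1/\epsilon)$, the $\chi^2$ test has both errors at most $\epsilon$ once $|y|$ exceeds an absolute multiple of $(n\log(1/\epsilon))^{1/4}$~\cite{baraud2002}. This bounds $c^\rO_\epsilon$. The sign flip does damage at least $|\xi|$, whose median exceeds $\sqrt n/2$. So $c^\rI_\epsilon\ge\sqrt n/2$, and~\eqref{eq:two} gives $\hat c^\rO_\epsilon\ge\sqrt n/4$.
\end{proof}

In (a), the least evidence $|y|^2/2$ of an attack at level $c\le N$ is $c^2/2$, whatever $N$. The minimax level $c^\rI_\epsilon$ nevertheless diverges, so no fixed evidence threshold can certify a single detector.

\section{When the Rate Limit Is Slack}\label{sec:slack}

Now the model need not be bounded, and its order plays no role. Assume that each check has an \emph{unbiased estimate}, a vector $g\in\Pi_{t_j}\X$ with $\ip gy=\ell_j^\top s_{t_j}$ on $\A$. Let $g_j$ be the shortest one, so that $\ip{g_j}X$ is the least-squares estimate of the damage. Checks with $g_j=0$ are never damaged, and we discard them. Define
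\begin{align*}
V_j&=\mathrm{span}\{\Pi_{t_j}g_k:\ k\ge j\},\\
\mathcal B_j&=\{v\in V_j:\ 2v=\Pi_{t_j}y\ \text{for some }(s,y)\in\A\}.
\end{align*}
Let $\xi^j$ be the orthogonal projection of $\xi$ onto $V_j$, and let
\[
\eta=\Pb(\exists j:\ \xi^j\notin\mathcal B_j).
\]
Each $g_k$ lies in the linear hull of the truncated signatures $\Pi_{t_k}y$. Therefore $\mathcal B_j=V_j$ and $\eta=0$ whenever $\A$ is a linear space.

\begin{theorem}[Fixed thresholds lose at most a factor of two]\label{thm:slack}
Suppose that every check has an unbiased estimate, and let a detector have errors $\alpha$ and $\beta^\rI$ at level $c$. Then there are thresholds $b_j\in[-\infty,\infty]$ for which the least-squares bank has, at the same level, false-alarm probability at most $2(\alpha+\eta)$ and informed miss probability at most $2(\beta^\rI+\eta)$.
\end{theorem}

\inwords A general detector may adapt its thresholds to residuals that carry no information about the current damage. Those residuals can be correlated with earlier estimation errors, but they are independent of the current and all later ones. Looking at the \emph{last} threshold crossing therefore separates the two, and the median threshold does nearly as well as the adaptive one.

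\begin{proof}
Let $\varrho_j=\Pi_{t_j}\xi-\xi^j$. For $k\ge j$, $\Pi_{t_j}g_k\in V_j$, so $\varrho_j$ is uncorrelated with $E_k$. Hence $\varrho_j$ is independent of $(E_k)_{k\ge j}$. Let $\upsilon$ be uniform on $(0,1)$ and independent of $\xi$. For $\sigma=\pm1$, define
\[
u_{j,\sigma}=\sup\{\sigma\ip{g_j}v:\ v\in\mathcal B_j,\ a_{t_j}(\varrho_j+v)>\upsilon\},
\]
with value $-\infty$ if the set is empty. This variable is also independent of $(E_k)_{k\ge j}$. Let $b_j$ be a median of the equal mixture of the laws of $u_{j,1}$ and $u_{j,-1}$. Let $\mathcal H$ be the event that $\xi^j\in\mathcal B_j$ for all $j$, which has probability $1-\eta$. Note that $\ip{g_j}{\xi^j}=E_j$.

\emph{False alarms.} Let $\Omega_{j,\sigma}$ be the event that $j$ is the last index with $|E_j|>b_j$ and that $E_j$ has sign $\sigma$. These events are disjoint. Each is independent of $u_{j,\sigma}$, and its probability does not depend on $\sigma$. Thus
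\[
\textstyle\sum_{j,\sigma}\Pb(\Omega_{j,\sigma},\,u_{j,\sigma}\le b_j)\ge\frac12\Pb(\exists j:|E_j|>b_j).
\]
On $\mathcal H\cap\Omega_{j,\sigma}\cap\{u_{j,\sigma}\le b_j\}$ we have $\sigma\ip{g_j}{\xi^j}>u_{j,\sigma}$, which forces $a_N(\xi)\le a_{t_j}(\xi)\le\upsilon$. Since $\Pb(a_N(\xi)\le\upsilon)=\alpha$, the left side is at most $\alpha+\eta$.

\emph{Misses.} Let $\Omega'_{j,\sigma}$ be the event that $j$ is the last index with $|E_j|>c-b_j$ and that $E_j$ has sign $-\sigma$. In the same way,
\[
\textstyle\sum_{j,\sigma}\Pb(\Omega'_{j,\sigma},\,u_{j,\sigma}\ge b_j)\ge\frac12\Pb(\exists j:|E_j|>c-b_j).
\]
On $\mathcal H\cap\Omega'_{j,\sigma}\cap\{u_{j,\sigma}\ge b_j\}$ we have $u_{j,\sigma}>\sigma E_j+c$. So some $v\in\mathcal B_j$ has $\sigma\ip{g_j}{v-\xi^j}>c$ and $a_{t_j}(\varrho_j+v)>\upsilon$. By symmetry and convexity of $\A$, $v-\xi^j=\Pi_{t_j}y$ for some attack. This attack has $(t_j,y)\in\mathcal D_c$ and $a_{t_j}(\xi+y)>\upsilon$. Such a pair exists with probability $\beta^\rI$, so the left side is at most $\beta^\rI+\eta$. Finally, the bank can miss only if $|E_j|\ge c-b_j$ for some $j$, and equality has probability zero.
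\end{proof}

\emph{Example.} Let a bias $s_k=s_{k-1}+y_k$ with $|y_k|\le\Delta$ be observed through its drift in unit noise, and keep only the checks at frames $t\ge c/\Delta$, since no others can be damaged. Then $V_j$ consists of ramps, and $\eta$ is the probability that a running mean of the noise exceeds $\Delta/2$ in absolute value at some such frame. Running means form a reversed martingale, so Doob's inequality gives $\eta\le2\exp(-c\Delta/8)$ for every $N$.

\section{Case Study: One Detector for the Island}\label{sec:case}

The constant in Theorem~\ref{thm:main} is too large to give numbers at $\epsilon=10^{-3}$. Here we bound one explicit bank and all detectors directly. We use the model, frame numbering and parameters of~\cite{provan2026}, with both holdover checks and no trusted reference. In particular $f_0=50$\,Hz, $T_s=20$\,ms, $\tc=555.6\,\mu$s, $\Delta=0.4\,\mu$s and $\sigma_o=20$\,ns. The oscillator spreads $\sigma_r,\sigma_g$ are $3.236\times10^{-7}$ (TCXO), $3.236\times10^{-9}$ (OCXO) or $3.236\times10^{-11}$ (Rb).

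\emph{The bank.} At time $t=kT_s$, holdover check $i$ reads $o_{i,k}=\tau_{i,k}+\delta_it+n_{i,k}$, where the offset $\delta_i$ has variance $\sigma_i^2$ and the noise has variance $\sigma_o^2$. Let $p_k$ be the change of the island phase report since frame $0$, with its predicted and commanded parts removed, divided by $-\omega_0$. The expansion in the proof of~\cite[Lemma~3(b)]{provan2026} gives $p_k=\tau_{g,k}+B_k+\zeta_k$. Here $B_k$ is a Gaussian random walk of variance $Qt$, with $Q=q_dT_s/f_0^2=8\times10^{-12}$\,s. The term $\zeta_k$ is centered Gaussian, with variance at most
\[
\sigma_\zeta^2=\frac{T_g^2}{f_0^2}\Big((P_g)_{22}+q_d\frac{1-\rho}{1+\rho}\Big)+\frac{2\sigma_\theta^2}{\omega_0^2}\le(4.9\,\mu\text{s})^2 .
\]
Put $I(t)=\sigma_g^{-2}+t/Q$, $w(t)=t/(QI(t))$ and $v(t)=\sigma_r^2+1/I(t)$. The bank alarms when
\[
\big|o_{r,k}-(1-w(t))\,o_{g,k}-w(t)\,p_k\big|>b:=\tc/2-\Delta .
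\]

\begin{proposition}[Audit periods]\label{prop:audit}
Let $\epsilon=10^{-3}$ and $T=NT_s$.
\begin{enumerate}
\item[(a)] If $N\le1.5\times10^6$ and
\[
3.5\,T\sqrt{v(T)}+6.6\sqrt{2\sigma_o^2+w(T)^2\sigma_\zeta^2}\le b,
\]
then this bank has $\alpha\le\epsilon$ and $\beta^\rI\le\epsilon$ at level $\tc$.
\item[(b)] Let $\pi_r=\sigma_r^{-2}+f_0^2/s_r^2$ and $\pi_g=I(T)+f_0^2/s_g^2$, where $s_r=0.24$\,mHz and $s_g=0.10$\,mHz are the frequency uncertainties of~\cite{provan2026}. If $N\Delta\ge\tc$ and $2z_{1-\epsilon}T\sqrt{1/\pi_r+1/\pi_g}>\tc$, then no detector has $\alpha\le\epsilon$ and $\beta^\rO\le\epsilon$ at level $\tc$ over a period of $T$ or longer.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Damage at frame $k+1$ implies $|\tau_{r,k}-\tau_{g,k}|\ge2b$. So a false alarm and a miss each require the statistic to differ from $\tau_{r,k}-\tau_{g,k}$ by at least $b$ in some frame. This difference is $t\chi_k$, where $\chi_k=\delta_r-(\sigma_g^{-2}\delta_g+B_k/Q)/I(t)$, plus a centered Gaussian remainder of variance at most $2\sigma_o^2+w(T)^2\sigma_\zeta^2$.

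For $k\le k'$, $\mathrm{Cov}(\chi_k,\chi_{k'})=v(k'T_s)$. Hence $\chi_k/v(t)$ has independent increments and variance $1/v(t)\le1/v(T)$. Since $tv(t)$ is nondecreasing, L\'evy's inequality bounds the probability that $|t\chi_k|$ ever reaches $3.5\,T\sqrt{v(T)}$ by $4\Phi(-3.5)<9.31\times10^{-4}$. A union bound for the remainders adds $2N\Phi(-6.6)<6.4\times10^{-5}$.

(b) By~\cite[Theorem~1(d) and Lemma~3(a)--(c)]{provan2026}, ramps with drifts $\gamma_r$ and $-\gamma_g$ have $|y|^2\le\pi_r\gamma_r^2+\pi_g\gamma_g^2$. Under $\gamma_r+\gamma_g=\tc/T$, the minimum of this bound is $(\tc/T)^2/(1/\pi_r+1/\pi_g)$, and the minimizing ramps obey the rate limit. So $|y|<2z_{1-\epsilon}$, and (F1) excludes errors of at most $\epsilon$.
\end{proof}

\begin{table}[t]
\caption{Audit periods in seconds at $\epsilon=10^{-3}$, from Proposition~\ref{prop:audit}}\label{tab:audit}
\centering\footnotesize
\begin{tabular}{@{}llrr@{}}
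\toprule
& & Attained by the bank, & Impossible for any detector,\\
Utility & Island & informed attacker & open-loop attacker\\
\midrule
TCXO & TCXO & 197 & 252\\
TCXO & OCXO & 244 & 279\\
OCXO & TCXO & 690 & 1090\\
OCXO & OCXO & 17\,300 & 19\,800\\
Rb & OCXO & 24\,700 & 28\,400\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:audit} lists periods that satisfy the two conditions. They are shorter than those of~\cite{provan2026}, which allow a matched test to miss half of the time. The placement rule of that paper now holds for actual detectors. With the OCXO on the utility side, the bank supports 690\,s against every attacker. With the OCXO on the island side, no detector supports 279\,s, even against ramps.

\section{Conclusion}

In bounded Gaussian models of finite order with symmetric convex constraints on each frame, one linear statistic per check is asymptotically minimax among all sequential detectors. The convergence is uniform in the audit period, and it holds for the open-loop and for the informed attacker. In the same limit, knowing the noise is worth at most a factor of two in damage. Without inequality constraints, and when unbiased estimates exist, fixed thresholds are within a factor of two in probability against the informed attacker at every error level.

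The results have three limits. The noise law must be Gaussian and known. Theorem~\ref{thm:main} treats equal error probabilities, and its constant has not been optimized. Finally, for a strictly causal attacker we locate the minimax level between $c^\rO_\epsilon$ and $c^\rI_\epsilon$ but do not determine it within that interval.

\end{document}
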